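# The Sample Complexity of Policy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy aggregation, in which one policy must be chosen for agents whose rewards have no common scale. Alamdari, Ebadian and Procaccia (2024) proposed to rank policies by volumes in the occupancy polytope. This leads to quantile fairness, the proportional veto core, approval voting and the Borda count. Their methods need the transition model, and they left the case of an unknown environment open.

We resolve this question for episodic Markov decision processes. Suppose there are $S$ states in total and $A$ actions, and each state can be reached with probability at least $\eta$. We give a reward-free algorithm that learns all four rules to accuracy $\varepsilon$, for any number of agents, from $\tilde O(S^2A^2/(\eta\varepsilon^2))$ episodes. It also finds one mixture of policies that is $(1/e-\varepsilon)$-quantile fair for every reward function. We then prove a matching lower bound for max-quantile fairness, the veto core and approval voting, even with two agents whose rewards are known. Finally, we show that the learner can be nearly fair while it learns.

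## 1 Introduction

Reinforcement learning systems increasingly act for many people at once. A traffic controller serves drivers, cyclists and pedestrians, and an assistant serves users who disagree about how it should behave. Each person may have a different reward function, but the system can run only one policy.

The usual response is to maximize a welfare function of the agents' values. However, a reward inferred from behavior is determined at best up to a positive affine transformation, and such transformations change the welfare-maximizing policy. Alamdari, Ebadian and Procaccia [AEP24] proposed an ordinal alternative. An agent ranks a policy by the fraction of the occupancy polytope, by volume, that she finds no better. Voting rules can then be applied to these ranks. For example, some policy always has rank at least $1/e$ for every agent, and this constant is optimal.

The polytope depends on the transition model, which is rarely known. Can these rules be learned from interaction, and at what cost? The extension to unknown environments is left open in [AEP24], and standard guarantees do not provide it. Those guarantees control values, so they can ignore states that are rarely reached. Volumes cannot ignore them: every state adds $A-1$ dimensions to the polytope, however unlikely it is. Two models can nearly agree on every value and still produce very different ranks.

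### 1.1 Contributions

We determine the sample complexity of policy aggregation in episodic MDPs. Our starting point is that volume in the occupancy polytope is governed by the Nash product of the state visitation probabilities.

- We give an algorithm that learns the volumetric distribution over policies in total variation from $\tilde O(S^2A^2/(\eta\varepsilon^2))$ episodes. It knows neither the rewards nor $\eta$. The bound holds for all $\varepsilon\in(0,1)$, with no burn-in term and no separate dependence on the horizon.
- We obtain guarantees for all four rules of [AEP24]. These allow a small slack in value, which we show is necessary. The $1/e$ guarantee needs no such slack, and its total shortfall over $T$ episodes of learning is $\tilde O(SA\sqrt{T/\eta})$.
- We prove a lower bound of $\Omega(S^2A^2/(\eta\varepsilon^2))$. Thus the cost is quadratic in the number of actions, and no bound in terms of $S$, $A$ and $\varepsilon$ alone is possible.

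### 1.2 Related Work

**Policy Aggregation.** The volumetric rules are due to [AEP24], who study their existence and computation in a known model. They build on the veto principle of Moulin [Mou81] and the quantile shares of Babichenko et al. [BFHN24]. We know of no earlier sample complexity bound for these rules.

**Welfare in Sequential Decisions.** Hossain, Micha and Shah [HMS21] learn Nash-optimal distributions in bandits. Mandal and Gan [MG22] give regret bounds for Nash, minimum and generalized Gini welfare in episodic MDPs. These objectives are known functions of the values, whereas the map from values to ranks depends on the unknown model. We use the first-order condition for Nash welfare over an occupancy polytope, which appears in [MG22].

**Reward-Free Exploration.** Algorithms that explore before seeing rewards were introduced by Jin et al. [JKSY20] and sharpened in [MDJ+21, LYCF24, CZ26]. They give additive guarantees on values. Our first phase uses bonuses of order $1/N$, as in [MDJ+21], and our value estimates use a logarithmic design, as in [LYCF24].

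**Convex Geometry.** We use inequalities of Grünbaum [Grü60] and Berwald [Ber47]. The first also underlies the $1/e$ guarantee of [AEP24]. For computation we use algorithms for log-concave sampling and integration [LV06].

| Goal | Upper bound | Lower bound |
|---|---|---|
| $(1/e-\varepsilon)$-quantile fairness, no value slack | $\tilde O(S^2A^2/(\eta\varepsilon^2))$ | $\Omega(S^2A^2/\eta)$ |
| Max-quantile, veto core, $\frac12$-approval | $\tilde O(S^2A^2/(\eta\varepsilon^2))$ | $\Omega(S^2A^2/(\eta\varepsilon^2))$ |
| Borda and other rank rules | $\tilde O(S^2A^2/(\eta\varepsilon^2))$ | not proved here |

*Table 1: Number of episodes for small $\varepsilon$. The last two rows allow slack $\varepsilon$ in both rank and value.*

## 2 Preliminaries

The state space $\mathcal X$ is a disjoint union of layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$. It has $S$ states in total, each with $A\ge2$ actions. For $x\in\mathcal X_h$ and $h<H$, the unknown distribution $P(\cdot|x,a)$ is supported on $\mathcal X_{h+1}$. Every episode starts at $x_1$. Restarting after each episode gives an average-reward MDP, so this is a special case of the model in [AEP24].

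A policy $\pi$ assigns a distribution over actions to each state. Let $G^\pi(x,y)$ be the probability of visiting $y$ when starting from $x$, with $G^\pi(x,x)=1$. Define
$$m^\pi(y)=G^\pi(x_1,y),\qquad q^\pi(y,a)=m^\pi(y)\pi(a|y),\qquad \eta_y=\max_\pi m^\pi(y).$$
The *reachability* is $\eta=\min_y\eta_y$, which we assume is positive. The vectors $q^\pi$ form the occupancy polytope $\mathcal O$, of dimension $d=S(A-1)$. We write $\mu$ for its centroid.

The *volumetric distribution* $\nu$ is the law of the policy associated with a uniform point of $\mathcal O$. For a reward $r$, let
$$V_r^\pi=\langle q^\pi,r\rangle,\qquad F_r(v)=\nu\{\pi:V_r^\pi\le v\}.$$
The *rank* of $\pi$ is $F_r(V_r^\pi)$. A *mixture* draws a policy at the start of each episode. Its value is the mean value of that policy, and its rank is defined in the same way.

There are $n$ agents with rewards $r_1,\dots,r_n$, and we abbreviate $V_i=V_{r_i}$ and $F_i=F_{r_i}$. Whenever a value slack $\xi$ appears, rewards are normalized so that the total along every path through the layers lies in $[0,1]$.

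**Quantile Fairness.** A policy or mixture is $\alpha$-*quantile fair* if its rank is at least $\alpha$ for every agent.

**Rank Rules.** A rank rule maximizes a nondecreasing, upper semicontinuous function $g:\mathbb R^n\to\mathbb R$ of the ranks. The *max-quantile* rule takes their minimum, the *Borda* rule takes their sum, and $\alpha$-*approval* counts those that are at least $\alpha$. We call $\hat\pi$ $(\varepsilon,\xi)$-*optimal* if
$$g\big((F_i(V_i^{\hat\pi}+\xi)+\varepsilon)_{i\le n}\big)\ \ge\ \max_\pi g\big((F_i(V_i^\pi))_{i\le n}\big).$$

**Proportional Veto Core.** A policy $\hat\pi$ is in the $(\varepsilon,\xi)$-*core* if every nonempty coalition $C$ satisfies
$$\nu\{\pi:V_i^\pi>V_i^{\hat\pi}+\xi\text{ for all }i\in C\}\le 1-|C|/n+\varepsilon .$$

Vector inequalities are entrywise. The notation $\tilde O$ hides factors polylogarithmic in all parameters, including $1/\delta$.

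## 3 Volumetric Analysis

We first express $\nu$ in terms of policies, and then bound its sensitivity to a particular perturbation. Fix $0<\underline\eta\le\eta$. For $\tau\ge0$, inject extra initial mass $\theta_\tau=\tau\underline\eta/(Sd)$ at every state. The resulting *smoothed* quantities are
$$m_\tau^\pi(y)=m^\pi(y)+\theta_\tau\sum_xG^\pi(x,y),\qquad q_\tau^\pi(y,a)=m_\tau^\pi(y)\pi(a|y),\qquad w_\tau(\pi)=\prod_y m_\tau^\pi(y)^{A-1}.$$
All three increase with $\tau$. Up to its exponent, $w_0$ is the Nash welfare of $S$ fictitious agents, each of whom wants one state to be visited. Let $Z=\int w_0(\pi)\,d\pi$.

**Theorem 1.** *The distribution $\nu$ has density $w_0/Z$. Moreover, let $\tau>0$ and $c=\tau/d$. There is a map $\Phi_\tau$ from policies to $\mathcal O$ with the following properties.*

*(a) For every $\pi$, we have $q_\tau^\pi\le(1+c)\Phi_\tau(\pi)=q^\pi+cq'$ for some $q'\in\mathcal O$.*

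*(b) For every measurable $f\ge0$,*
$$\int w_\tau(\pi)f(\Phi_\tau(\pi))\,d\pi\le e^\tau Z\cdot\mathbb E_{q\sim\mathrm{Unif}(\mathcal O)}f(q).$$
*In particular, $\int w_\tau\le e^\tau Z$.*

The proof is in Appendix A. Mass injected at $x$ can be simulated by starting $1/\eta_x$ times as much mass at $x_1$ and steering it to $x$. A translate of the smoothed polytope therefore fits inside $(1+c)\mathcal O$.

## 4 Learning

We now let $P$ be unknown. By Theorem 1, it is enough to find a function lying approximately between $w_0$ and $w_\tau$ for a small $\tau$. The algorithm uses two subroutines.

**Inner Model.** A first phase finds a substochastic kernel $\underline P\le P$ in which every nonnegative reward keeps at least one sixth of its optimal value (Lemma 1). We write $\underline q^\pi$, $\underline\eta_x$ and $\underline\eta$ for the corresponding quantities in $\underline P$. This $\underline\eta$ is used in the definition of $\theta_\tau$.

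**Estimation.** The subroutine $\mathrm{Estimate}(\tau,p,U)$ takes a smoothing level $\tau$, a precision $p\ge2$ and a positive vector of caps $U$.

1. Set $k(x,a)=\lceil16pA\,U(x,a)/\theta_\tau\rceil$.
2. Run a policy maximizing $\min_{x,a}\underline q^\pi(x,a)/k(x,a)$ until every pair has $k(x,a)$ fresh visits.
3. Let $\hat P(\cdot|x,a)$ be the empirical law of the first $k(x,a)$ successors. Define $\hat m^\pi,\hat q^\pi,\hat w$ as $m^\pi_\tau,q^\pi_\tau,w_\tau$ with $\hat P$ in place of $P$.
4. Return the polytope $\hat{\mathcal K}=\{\hat q^\pi:\hat q^\pi\le U\}$.

The caps exclude policies for which the data are insufficient. They should be of order $\mu$, up to logarithms: smaller caps discard too much volume, and larger ones cost too many episodes. Since $\mu$ is unknown, the algorithm finds the caps by estimating moments of decreasing order.

> **Algorithm 1: Learning the volumetric distribution**
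>
> 1. Set $L=\lceil C\ln(2SA/(\varepsilon\delta))\rceil$ for a large absolute constant $C$, and set $\varepsilon_0=\varepsilon/20$.
> 2. Compute the inner model.
> 3. Let $t$ be the smallest of $L,2L,4L,\dots$ that is at least $d$. Set $U(x,a)=24t\underline\eta_x/d$.
> 4. While $t>L$:
>    - Set $\hat{\mathcal K}\leftarrow\mathrm{Estimate}(t,L,U)$.
>    - Set $U(x,a)\leftarrow4e^6\big(\mathbb E_{q\sim\mathrm{Unif}(\hat{\mathcal K})}\,q(x,a)^t\big)^{1/t}$ for all $(x,a)$. An overestimate by a factor of at most $2$ is allowed.
>    - Set $t\leftarrow t/2$.
> 5. Set $\hat{\mathcal K}\leftarrow\mathrm{Estimate}(\varepsilon_0,2L/\varepsilon_0,U)$.
> 6. Output $\hat\nu$, the law of the policy associated with a uniform point of $\hat{\mathcal K}$.

The algorithm uses only dynamic programming, linear programming, and log-concave integration and sampling over polytopes. It therefore runs in randomized polynomial time [LV06].

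**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 stops after*
$$\tilde O\!\left(\frac{S^2A^2}{\eta\,\varepsilon^2}\right)$$
*episodes, and the following hold.*

*(a) $\mathrm{TV}(\hat\nu,\nu)\le\varepsilon/2$.*

*(b) The mixture $\hat\nu$ has rank at least $1/e-\varepsilon$ for every reward function.*

*Proof sketch.* The full proof is in Appendix B. It has four steps.

1. For a fixed policy that respects the caps, the plug-in occupancy obeys the exponential moment bound of an on-policy Monte Carlo estimate (Lemma 2).
2. We apply this to the reward $1/m_\tau^\pi$, which is the gradient of the logarithmic Nash product. Smoothing then dominates the sampling error, so that roughly $w_0\le\hat w\le w_{2\tau}$ (Lemma 3).
3. At level $t$, Theorem 1 turns this into an error of $e^{O(t)}$ in volumes. Such an error changes the $t$-th root of a $t$-th moment by only a constant factor. This is enough to set the caps for level $t/2$ (Lemma 4).
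4. In the last call, the volume error is $e^{O(\varepsilon)}$, which gives (a). Grünbaum's inequality and the map $\Phi_\tau$ give (b). ∎

To apply a particular rule, we also need estimates of values.

**Theorem 3.** *After $\tilde O\big(S^2A^2/(\eta\varepsilon^2)+S^2A/\xi^2\big)$ reward-free episodes, the following holds with probability at least $1-\delta$. For every $n$ and every reward profile, the learner can output an $(\varepsilon,\xi)$-optimal policy for any rank rule, and a policy in the $(\varepsilon,\xi)$-core.*

*Proof.* Take $\hat\nu$ from Theorem 2. Lemma 5 provides estimates with $|\check V_r^\pi-V_r^\pi|\le\xi/4$ for all $\pi$ and all normalized $r$. Use confidence $\delta/2$ for each. Define
$$\hat R_i(\pi)=\hat\nu\{\pi':\check V_i^{\pi'}\le\check V_i^\pi+\xi/2\}+\varepsilon/2 .$$
Then $F_i(V_i^\pi)\le\hat R_i(\pi)\le F_i(V_i^\pi+\xi)+\varepsilon$. A maximizer of $g(\hat R(\pi))$ exists by upper semicontinuity, and it is $(\varepsilon,\xi)$-optimal by monotonicity.

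For the core we use sequential vetoes, as in [AEP24]. Each agent in turn deletes the remaining policies with the lowest $\check V_i$, up to $\hat\nu$-mass $(1-\varepsilon/2)/n$. This is possible because $\hat\nu$ has no atoms. Let $\hat\pi$ be any survivor. A policy that all members of $C$ prefer to $\hat\pi$ by more than $\xi$ was deleted by none of them. Such policies have $\hat\nu$-mass at most $1-|C|/n+\varepsilon/2$, and hence $\nu$-mass at most $1-|C|/n+\varepsilon$. ∎

For $\xi=\varepsilon$ the first term dominates. If every agent's values span an interval of length at least $\Delta$, then $F_i$ is $(d/\Delta)$-Lipschitz by (G2) in Appendix A. In that case, choosing $\xi=\varepsilon\Delta/d$ gives $(2\varepsilon,0)$ guarantees. Theorem 3 concerns samples only, since computing an approval winner is NP-hard even in a known model [AEP24].

### 4.1 Lower Bound

**Theorem 4.** *Let $2+\log_AS\le H\le S/2$, $\eta\le1/5$ and $\delta\le1/8$. Suppose a learner uses at most $N$ episodes and succeeds with probability at least $1-\delta$ on every MDP with these sizes and reachability at least $\eta$. The following hold even for two agents with known rewards, and even if the output may be a mixture.*

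*(a) Let $\xi\le\varepsilon\le1/240$. If success means $(\varepsilon,\xi)$-optimality for max-quantile or $\frac12$-approval, or membership in the $(\varepsilon,\xi)$-core, then*
$$N=\Omega\!\left(\frac{S^2A^2\ln(1/\delta)}{\eta\,\varepsilon^2}\right).$$

*(b) Let $e^{-SA/24}\le\alpha\le1/e$. If success means $\alpha$-quantile fairness, then $N=\Omega\big(S^2A^2/(\eta\ln^2(1/\alpha))\big)$.*

In the hard instances, two initial actions lead with probabilities $\eta(1\pm\gamma)$ to a region containing at least half of the states. That region contributes $\Theta(SA)$ dimensions, so its entry probability is raised to the power $\Theta(SA)$ in the density of $\nu$. A bias $\gamma$ of order $\varepsilon/(SA)$ then moves ranks by order $\varepsilon$. Detecting its sign takes order $1/(\eta\gamma^2)$ episodes.

Appendix C gives the details. It also shows that Theorem 3 has no analogue for $\xi=0$, even when $\eta$ is constant.

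### 4.2 Fairness During Learning

Agents may also care about the policies used before learning ends. If $\sigma_j$ is the policy or mixture used in episode $j$, define
$$\mathrm{Reg}(T)=\sum_{j=1}^T\Big(\frac1e-\inf_rF_r(V_r^{\sigma_j})\Big)_+ .$$

**Theorem 5.** *There is a learner with $\mathrm{Reg}(T)=\tilde O(SA\sqrt{T/\eta})$ with probability at least $1-\delta$.*

The proof is in Appendix D. The fair mixture visits each pair often enough to supply the data for its own improvement.

## 5 Discussion and Future Work

**Other Models.** Lemma 2 uses the fact that an episode never revisits a state. Our lower bound carries over to average-reward MDPs through restarts, but our upper bounds do not cover general discounted or average-reward models.

**Conclusion.** Volumetric policy aggregation is learnable in episodic MDPs whose states are all reachable. For max-quantile fairness, the veto core and $\frac12$-approval, the minimax cost is $\tilde\Theta(S^2A^2/(\eta\varepsilon^2))$ at value slack $\varepsilon$. We have not proved a lower bound for the Borda rule. The optimal dependence on $\varepsilon$ in Theorem 2(b), and on $\xi$ when $\xi\ll\varepsilon$, also remains open.

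# Appendix

## A Volumes and Proof of Theorem 1

Let $f$ be a nonconstant affine function on a $d$-dimensional convex body, evaluated at a uniform point. We use three facts.

- **(G1)** $\Pr(f\le\mathbb Ef)\ge1/e$ [Grü60].
- **(G2)** The density of $f$ is at most $d/(\max f-\min f)$. Indeed, the body contains the cones joining any level section to a maximizer and to a minimizer of $f$.
- **(G3)** If $f\ge0$, then $\max f\le(d+1)\mathbb Ef$ and $\mathbb Ef^j\le j!\,(\mathbb Ef)^j$ for integers $j\geq 1$. Both follow from Berwald's inequality $\binom{d+j}{j}\mathbb Ef^j\le((d+1)\mathbb Ef)^j$ [Ber47].

Applying (G3) to a coordinate of $\mathcal O$ gives
$$\mu(x,a)\ge\frac{\eta_x}{2d},\qquad \mathbb E_\nu\exp\Big(\frac{q^\pi(x,a)}{2\mu(x,a)}\Big)\le2. \tag{1}$$

*Proof of Theorem 1.* Let $\rho=e_{x_1}+\theta_\tau\mathbf 1$. The vectors $q_\tau^\pi$ are exactly the nonnegative solutions of the flow equations
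$$\sum_aq(y,a)=\rho(y)+\sum_{x,a}q(x,a)P(y|x,a).$$
The $d$ coordinates with $a<A$ determine a solution affinely, layer by layer. We measure volume in these coordinates, and use the same indices as coordinates for policies.

Since $m_\tau^\pi(y)$ depends only on the policy in earlier layers, the Jacobian of $\pi\mapsto q_\tau^\pi$ is triangular, with determinant $w_\tau(\pi)$. The map is injective on fully supported policies. The remaining policies form a null set with null image. Thus volume corresponds to $w_\tau(\pi)\,d\pi$, which for $\tau=0$ is the first claim.

For each $x$, fix a policy that reaches $x$ with probability $\eta_x$. Let $o_x$ be its occupancy vector when it is stopped on arrival at $x$, before acting there. Let $q^{\pi,x}$ be the occupancy of $\pi$ started at $x$. Then $o_x+\eta_xq^{\pi,x}\in\mathcal O$, because it is the occupancy of the strategy that switches to $\pi$ on reaching $x$.

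Put $c_x=\theta_\tau/\eta_x$, so that $c'=c-\sum_xc_x\ge0$. Let $o=\sum_xc_xo_x+c'\mu$. This vector is nonnegative and does not depend on $\pi$. By convexity,
$$q_\tau^\pi+o=q^\pi+\sum_xc_x(o_x+\eta_xq^{\pi,x})+c'\mu=q^\pi+cq'$$
for some $q'\in\mathcal O$. Hence $\Phi_\tau(\pi)=(q_\tau^\pi+o)/(1+c)$ lies in $\mathcal O$ and satisfies (a). The map $q\mapsto(q+o)/(1+c)$ divides volumes by $(1+c)^d\le e^\tau$, which proves (b). ∎

The same Jacobian calculation applies to $\hat P$. So the policy of a uniform point of $\hat{\mathcal K}$ has density proportional to
$$\tilde w(\pi)=\hat w(\pi)\,\mathbf 1\{\hat q^\pi\le U\}.$$

## B Learning Algorithm

### B.1 The Inner Model

**Lemma 1.** *There is a procedure that does not know $\eta$ and has the following guarantee. With probability at least $1-\delta/4$, it stops after $\tilde O(S^2A/\eta)$ episodes and returns $0\le\underline P\le P$ such that*
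$$\max_\pi\langle\underline q^\pi,r\rangle\ge\tfrac16\max_\pi\langle q^\pi,r\rangle\quad\text{for all }r\ge0. \tag{2}$$
*Consequently $\eta_x/6\le\underline\eta_x\le\eta_x$, and some policy satisfies $\underline q^\pi\ge\mu/6$.*

*Proof.* Consider a pair $(x,a)$ in layer $h<H$, with $N\geq 1$ visits and empirical transition law $\bar P$. Put $\alpha_h=|\mathcal X_{h+1}|/S$ and $\ell_N=\ln(40S^2AN^2/\delta)$. By Bernstein's inequality, with probability at least $1-\delta/8$, all pairs, successors and counts satisfy
$$|\bar P-P|\le\sqrt{\frac{2P\ell_N}{N}}+\frac{2\ell_N}{3N}\le\frac{\alpha_h}4P+\frac{3\ell_N}{\alpha_hN}.$$
Define
$$\underline P=\frac{(\bar P-3\ell_N/(\alpha_hN))_+}{1+\alpha_h/4},\qquad b(x,a)=\min\{1,8S\ell_N/N\}.$$
For unvisited pairs set $\underline P=0$ and $b=1$. In the last layer set $b=0$. Then $\underline P\le P\le(1+\alpha_h)\underline P+8\ell_N/(\alpha_hN)$ at visited pairs, so at every pair
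$$\sum_y\big(P(y|x,a)-(1+\alpha_h)\underline P(y|x,a)\big)_+\le b(x,a). \tag{3}$$
Before each episode, compute $B=\max_\pi\langle\underline q^\pi,b\rangle$. Stop if $B\le\underline\eta/6$, and otherwise run a maximizing policy.

Let $V^*$ be the optimal value function for a reward $r\ge0$. Steering to $y$ and then acting optimally shows that $V^*(y)\le V^*(x_1)/\eta$. Unroll the Bellman equation using (3) and $\prod_h(1+\alpha_h)\le e$. This gives
$$V^*(x_1)\le e\max_\pi\langle\underline q^\pi,r\rangle+eB\,V^*(x_1)/\eta .$$
Thus $B\le\eta/6$ implies (2). Since $\underline\eta\le\eta$, (2) holds at stopping.

If $B\le\eta/36$, then (2) gives $\underline\eta\ge\eta/6$, and the procedure stops. Every episode played therefore has true expected bonus at least $\eta/36$. The realized bonus is at most $S$ per episode, and at most $SA(1+8S\ell_K(1+\ln K))$ over $K$ episodes.

For adapted variables $Y_j\in[0,S]$, the process $\exp(\sum_{j\le K}(\frac12\mathbb E_{j-1}Y_j-Y_j)/S)$ is a supermartingale. So with probability at least $1-\delta/8$, for all $K$,
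$$\sum_{j\le K}\mathbb E_{j-1}Y_j\le2\sum_{j\le K}Y_j+2S\ln(8/\delta).$$
Applying this to the bonuses gives $K=\tilde O(S^2A/\eta)$.

Finally, (2) says that $\max_\pi\langle\underline q^\pi-\mu/6,r\rangle\ge0$ for every $r\geq0$. The vectors $\underline q^\pi$ form a polytope, so the minimax theorem gives the last claim. ∎

From now on we condition on the success of this phase.

**Cost of Estimation.** Suppose $k\le K\mu$. The policy used by Estimate then has $q^\pi\ge k/(6K)$. By a Chernoff bound, all counts are reached within $48KL$ episodes, except with probability $SAe^{-L}$. Hence, if $U\le C_0t\mu$ for a constant $C_0$ and $t\ge\tau$, then by (1) the call costs
$$O\!\left(\frac{pt}{\tau}\cdot\frac{S^2A^2L}{\eta}\right)\text{ episodes.} \tag{4}$$
The counts $k$ are fixed before the call, and the call ends almost surely. By drawing a stack of successors for each pair in advance, we may treat all retained samples as independent.

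### B.2 Concentration for a Fixed Policy

Fix a call to Estimate and a policy $\pi$, and drop $\pi$ from the notation. Write $\theta=\theta_\tau$, $\rho=e_{x_1}+\theta\mathbf 1$ and $\kappa=\theta/(16pA)$, so that $U\le\kappa k$. Let $\mathcal E_h$ be the event that $\hat q\le U$ on all layers before $h$.

**Lemma 2.** *Let $r$ be a real-valued reward that vanishes after layer $h$. Let $Y$ be its total along a trajectory of $\pi$ in the true MDP, and let $\mathbb E_x$ refer to a trajectory started at $x$. Then*
$$\mathbb E\big[e^{\langle\hat q,r\rangle}\mathbf 1_{\mathcal E_h}\big]\le\exp\Big(\frac1\kappa\sum_x\rho(x)\big(\mathbb E_xe^{\kappa Y}-1\big)\Big).$$

*Proof.* Put $f(x)=\kappa^{-1}\ln\mathbb E_xe^{\kappa Y}$ and
$$M_l=\sum_{x\in\mathcal X_{<l},\,a}\hat q(x,a)r(x,a)+\sum_{x\in\mathcal X_l}\hat m(x)f(x)+\sum_{x\in\mathcal X_{>l}}\rho(x)f(x).$$
Then $M_1=\langle\rho,f\rangle$, and $M_h\ge\langle\hat q,r\rangle$ by Jensen's inequality. For $l<h$, the flow equations give
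$$M_{l+1}-M_l=\sum_{x\in\mathcal X_l,\,a}\hat q(x,a)\big[r(x,a)+\hat P_{x,a}f-f(x)\big].$$

Condition on the samples from layers before $l$. They determine $M_l$, the values of $\hat q$ on layer $l$, and the event $\mathcal E_{l+1}$. On that event, each pair in layer $l$ has $\hat q/k\le\kappa$. Jensen's inequality gives, for each such pair,
$$\mathbb E\,e^{\hat q\,\hat P_{x,a}f}=\big(P_{x,a}e^{(\hat q/k)f}\big)^k\le\big(P_{x,a}e^{\kappa f}\big)^{\hat q/\kappa}.$$
Different pairs have independent samples. Also, by concavity of the logarithm,
$$\sum_a\pi(a|x)\big[r(x,a)+\kappa^{-1}\ln P_{x,a}e^{\kappa f}\big]\le f(x).$$
Hence $\mathbb E[e^{M_{l+1}}\mathbf 1_{\mathcal E_{l+1}}]\le\mathbb E[e^{M_l}\mathbf 1_{\mathcal E_l}]$. Iterate, and bound $f$ using $\ln v\le v-1$. ∎

For the indicator reward of a state $y\in\mathcal X_h$, and $|\kappa\beta|\le1$, Lemma 2 gives
$$\mathbb E\big[e^{\beta\hat m(y)}\mathbf 1_{\mathcal E_h}\big]\le\exp\big((\beta+\kappa\beta^2)\,m_\tau(y)\big). \tag{5}$$
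The same holds with $\hat q(y,a)$ and $q_\tau(y,a)$ in place of $\hat m(y)$ and $m_\tau(y)$.

**Lemma 3.** *(a) For every $\pi$, we have $\mathbb E[(\tilde w/w_{2\tau})^p]\le1$.*

*(b) Suppose $q_\tau\le U/2$ and $0<s\le1$. With probability at least $1-3Se^{-ps}$, we have $q_\tau/2\le\hat q\le U$ and $\tilde w\ge e^{-s}w_0$.*

*Proof.* Define
$$u(y)=\frac{\hat m(y)}{m_\tau(y)},\qquad z(y)=\frac{\theta\sum_xG(x,y)}{m_\tau(y)},\qquad X=\sum_y(u(y)-1),\qquad \zeta=\sum_yz(y).$$
We have $\theta/m_\tau(y)\le z(y)\le1$. Also $m_0=(1-z)m_\tau$ and $m_{2\tau}=(1+z)m_\tau$. Therefore
$$w_0\le e^{-(A-1)\zeta}w_\tau,\qquad w_{2\tau}\ge e^{(A-1)\zeta/2}w_\tau. \tag{6}$$

Let $D=\mathrm{diag}(1/m_\tau)$, and let $Y$ be the sum of $1/m_\tau$ along a trajectory. Note that
$$\rho^\top GD=\mathbf 1^\top,\qquad \mathbf 1^\top GD=z^\top/\theta\le\mathbf 1^\top/\theta .$$
In particular, $\sum_x\rho(x)\mathbb E_xY=S$. For $j\ge2$, bound $Y^j$ by $j!$ times the sum over nondecreasing $j$-tuples of times, as in Kac's moment formula [FP99]. The Markov property gives
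$$\sum_x\rho(x)\mathbb E_xY^j\le j!\,\rho^\top(GD)^j\mathbf 1\le j!\,\theta^{2-j}\,\mathbf 1^\top GD\mathbf 1=j!\,\theta^{1-j}\zeta .$$

Apply Lemma 2 to the reward $\beta/m_\tau$ with $\beta=\pm p(A-1)$. Since $|\kappa\beta|\le\theta/16$, summing the exponential series gives
$$\mathbb E\big[e^{\beta X}\mathbf 1_{\mathcal E_H}\big]\le e^{2\kappa\beta^2\zeta/\theta}\le e^{|\beta|\zeta/8}. \tag{7}$$
We have $\tilde w\le w_\tau e^{(A-1)X}\mathbf 1_{\mathcal E_H}$. Together with (6) and (7), this proves (a).

For (b), use (5) with $\beta=\pm\sqrt{p/(\kappa m_\tau(y))}$. This choice is allowed because $m_\tau(y)\ge\theta$. For $y\in\mathcal X_h$, the probability that $\mathcal E_h$ holds and
$$(u(y)-1)^2\le\frac{4p\kappa}{m_\tau(y)} \tag{8}$$
fails is at most $2e^{-p}$. Exclude these $S$ events.

The right side of (8) is at most $z(y)/8\le1/8$. So if $\mathcal E_h$ holds, then $u\in[\frac12,\frac32]$ on layer $h$, and the caps hold on that layer too. By induction, (8) and $q_\tau/2\le\hat q\le U$ hold everywhere.

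By (7) with negative $\beta$, we also have $(A-1)X\ge-(A-1)\zeta/8-s$, outside a further event of probability $e^{-ps}$. Since $\ln u\ge(u-1)-(u-1)^2$ for $u\ge\frac12$,
$$\ln(\tilde w/w_\tau)\ge(A-1)(X-\zeta/8)\ge-(A-1)\zeta/4-s .$$
Now apply (6). ∎

### B.3 Finding the Caps

Let $C_0=64e^{11}$. Call $U$ *valid at level* $t$ if, for every pair,
$$\nu\{q_t^\pi(x,a)>U(x,a)/2\}\le e^{-t}\qquad\text{and}\qquad U(x,a)\le C_0t\,\mu(x,a).$$
The initial caps are valid. Indeed, $t\ge d$, so Theorem 1(a) gives $q_t^\pi(x,a)\le2t\eta_x/d\le U(x,a)/2$. Also $U\le48t\mu$ by (1).

**Lemma 4.** *If a loop iteration starts with caps valid at level $t$, it ends with caps valid at level $t/2$, except with probability $O(S^2Ae^{-L})$.*

*Proof.* In every iteration, $2L\le t\le2d$. We bound integrals of $\tilde w$ from both sides.

*Lower bounds.* Let $\mathcal G=\{\pi:q_t^\pi\le U/2\}$. Then $\nu(\mathcal G^c)\le SAe^{-t}\le e^{-t/2}/2$. For each pair, let $v_{x,a}$ be the smallest $v$ with $\nu\{q_t^\pi(x,a)>v\}\le e^{-t/2}$. The set
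$$\mathcal G_{x,a}=\mathcal G\cap\{q_t^\pi(x,a)\ge v_{x,a}\}$$
has $\nu$-mass at least $e^{-t/2}/2$. Neither it nor $\mathcal G$ depends on the fresh samples.

Apply Lemma 3(b) with $s=1$, followed by Fubini's theorem and Markov's inequality. Except with probability $6S(SA+1)e^{-L}$, its conclusion holds on at least half of the $\nu$-mass of each of these $SA+1$ sets. Then
$$\int\tilde w\ge\frac Z{4e},\qquad \int\tilde w\,\hat q(x,a)^t\ge\Big(\frac{v_{x,a}}2\Big)^t\,\frac{e^{-t/2}Z}{4e}. \tag{9}$$

*Upper bounds.* Fix a pair and put $\beta=1/(4\mu(x,a))$. By (1), $2\kappa\beta\le t/(16LAS)\le1$. Cauchy–Schwarz, Lemma 3(a) and (5) give, for each $\pi$,
$$\mathbb E\big[\tilde w\,e^{\beta\hat q(x,a)}\big]\le w_{2t}\,e^{2\beta q_t(x,a)}.$$
By Theorem 1(a) and (1), we have $q_t^\pi\le q_{2t}^\pi\le\Phi_{2t}(\pi)+4t\mu$. So Theorem 1(b) and (1) bound the integral of the right side by $2e^{4t}Z$. By Markov's inequality, except with probability $SAe^{-L}$, all pairs satisfy
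$$\int\tilde w\le\int\tilde w\,e^{\beta\hat q(x,a)}\le2e^{4t+L}Z\le e^{5t}Z. \tag{10}$$

Combine (9) and (10), using $4e\le e^{t/2}$ and the inequality $v^t\le(t/(e\beta))^te^{\beta v}$ for $v\geq0$. We obtain
$$\frac{v_{x,a}}{2e^6}\le\big(\mathbb E_{q\sim\mathrm{Unif}(\hat{\mathcal K})}\,q(x,a)^t\big)^{1/t}\le4e^5t\,\mu(x,a).$$
The new cap therefore lies between $2v_{x,a}$ and $C_0(t/2)\mu(x,a)$. Since $q_{t/2}^\pi\le q_t^\pi$, it is valid at level $t/2$. ∎

### B.4 Proof of Theorem 2

There are $O(\log 2d)$ iterations. By Lemma 4, all caps are valid except with probability $O(S^2Ae^{-L}\log 2d)$. By (4), each iteration costs $O(S^2A^2L^2/\eta)$ episodes, and the last call costs $O(S^2A^2L^3/(\eta\varepsilon^2))$. With Lemma 1, this gives the stated total.

Consider the last call, where $\tau=\varepsilon_0\le1/20$ and $p=2L/\varepsilon_0$. Define
$$\mathcal B_-=\{\pi:\tilde w<e^{-\varepsilon_0}w_0\},\qquad \mathcal B_+=\{\pi:\tilde w>e^{\varepsilon_0}w_{2\varepsilon_0}\}.$$
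Since $q_{\varepsilon_0}\le q_L$, validity at level $L$ and Lemma 3(b) give $\mathbb E\,\nu(\mathcal B_-)=O(SAe^{-L})$. Lemma 3(a) and Theorem 1 give
$$\mathbb E\int_{\mathcal B_+}\tilde w\le e^{-(p-1)\varepsilon_0}e^{2\varepsilon_0}Z\le e^{-L}Z .$$
Hence, except with probability $O(SAe^{-L}/\varepsilon)$,
$$\nu(\mathcal B_-)\le\varepsilon_0,\qquad \int_{\mathcal B_+}\tilde w\le\varepsilon_0Z/d .$$
For $C$ large enough, all failure probabilities sum to at most $\delta$. On the remaining event,
$$(1-2\varepsilon_0)Z\le\int\tilde w\le(e^{3\varepsilon_0}+\varepsilon_0)Z\le(1+5\varepsilon_0)Z .$$

**Part (a).** Outside $\mathcal B_-$, the density of $\hat\nu$ is at least $e^{-\varepsilon_0}/(1+5\varepsilon_0)$ times that of $\nu$. Therefore $\mathrm{TV}(\hat\nu,\nu)\le7\varepsilon_0$.

**Part (b).** Fix any reward $r$, and let $f(q)=\langle q,r\rangle$. If $f$ is constant on $\mathcal O$, every rank is $1$. Otherwise let $\Delta>0$ be the length of its range on $\mathcal O$.

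Let $\nu_1$ be $\hat\nu$ conditioned on the complement of $\mathcal B_+$. Its density is at most $e^{\varepsilon_0}w_{2\varepsilon_0}/((1-3\varepsilon_0)Z)$. Write $\Phi=\Phi_{2\varepsilon_0}$. By Theorem 1(b), the law of $\Phi(\pi)$ under $\nu_1$ is at most $1/(1-6\varepsilon_0)$ times the uniform law on $\mathcal O$.

Among all laws with this bound, the mean of $f$ is smallest for the uniform law on the sublevel set of $f$ with relative volume $1-6\varepsilon_0$. Call that mean $v_0$. The sublevel set is convex, so (G1) gives
$$F_r(v_0)\ge(1-6\varepsilon_0)/e .$$

By Theorem 1(a), $|f(\Phi(\pi))-f(q^\pi)|\le2\varepsilon_0\Delta/d$. Also $\hat\nu(\mathcal B_+)\le2\varepsilon_0/d$. The value of the mixture $\hat\nu$ is thus at least $v_0-4\varepsilon_0\Delta/d$. By (G2), its rank is at least
$$(1-6\varepsilon_0)/e-4\varepsilon_0\ge1/e-7\varepsilon_0 .$$
The event used here does not depend on $r$.

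Replacing $\hat\nu$ by a sampler with total variation error $\varepsilon_0/d$ costs at most another $\varepsilon_0$ in each part. Since $8\varepsilon_0\le\varepsilon/2$, both claims still hold. ∎

### B.5 Estimating Values

**Lemma 5.** *Given the inner model, $\tilde O(S^2A/\xi^2+SA/\eta)$ further episodes suffice to find a kernel $\check P$ with the following property. With probability at least $1-\delta$, its values satisfy $|\check V_r^\pi-V_r^\pi|\le\xi/4$ for all policies and all normalized rewards.*

*Proof.* Let $q^*$ maximize the Nash product $\prod_{x,a}\underline q^\pi(x,a)$. It is strictly positive by Lemma 1. First-order optimality gives $\sum_{x,a}\underline q^\pi(x,a)/q^*(x,a)\le SA$ for every $\pi$, as in [MG22, LYCF24]. Applying (2) with $r=1/q^*$ yields
$$\sum_{x,a}\frac{q^\pi(x,a)}{q^*(x,a)}\le6SA\quad\text{for all }\pi. \tag{11}$$
In particular, $q^*\ge\eta/(6SA)$.

Let $\ell=\ln(4S^2A/\delta)$. Run the policy of $q^*$ until each pair has $k=\lceil Kq^*(x,a)\rceil$ fresh samples. With probability at least $1-\delta/2$, this takes $O((K+SA/\eta)\ell)$ episodes.

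For a given pair, let $N_y$ count successor $y$ among these $k$ samples. Put $g_y=(N_y+3\ell)/k$ for $y$ in the next layer, and let $\check P$ be $g$ normalized to sum to one. With probability at least $1-\delta/2$, Bernstein's inequality gives $|N_y-kP_y|\le\sqrt{2kP_y\ell}+2\ell/3$ throughout. Then
$$kg_y\ge kP_y/2+\ell,\qquad (kP_y-kg_y)^2\le4kP_y\ell+32\ell^2\le32\ell\,kg_y .$$
It follows that
$$\mathrm{KL}(P\|\check P)\le\sum_y\Big(P_y\ln\frac{P_y}{g_y}-P_y+g_y\Big)\le\sum_y\frac{(P_y-g_y)^2}{g_y}\le\frac{32S\ell}k .$$
By the chain rule and (11), the divergence between the two trajectory laws of any policy is at most $192S^2A\ell/K$. Pinsker's inequality completes the proof with $K=1536S^2A\ell/\xi^2$. ∎

## C Proof of Theorem 4

**The Instances.** Each layer $h\ge2$ has one *idle* state. The remaining $S-H$ non-initial states are *active*. Layer $2$ has one active state. Every later layer has at least one, and at most $A$ times as many as the preceding layer. The bounds on $H$ allow such sizes.

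Idle states lead to the next idle state. Active states lead deterministically to active states, in such a way that all are reachable from the one in layer $2$.

Fix $0<\gamma\le\frac12$. In $M_\pm$, actions $1$ and $2$ at $x_1$ enter the active region with probabilities $\eta(1\pm\gamma)$ and $\eta(1\mp\gamma)$. All remaining probability, including that of the other actions, goes to the idle state. Both MDPs have reachability at least $\eta$.

Agent $1$ receives $1$ for action $1$ at $x_1$, $0$ for action $2$, and $\frac12$ for any other action. Agent $2$ receives one minus this. There are no other rewards. Put
$$s=\pi(1|x_1)+\pi(2|x_1),\qquad y=\pi(1|x_1)-\pi(2|x_1),\qquad u=y/s .$$
The two values are $(1+y)/2$ and $(1-y)/2$.

**Ranks in $M_+$.** Let $d_1=(A-1)(S-H)$ and $d_2=(A-1)(H-1)$. Then $d_1\ge\max\{d_2,A-1,SA/4\}$.

The probability of entering the active region is $v=\eta s(1+\gamma u)\le0.3$. Each active state is visited with probability $v$ times a function of the policy at later states. Each idle state is visited with probability $1-v$. By Theorem 1, the density of $(s,u)$ on $[0,1]\times[-1,1]$ is proportional to
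$$s(1-s)^{A-3}\,\phi(\eta s(1+\gamma u)),\qquad \phi(v)=v^{d_1}(1-v)^{d_2}.$$
For $A=2$ we have $s=1$, and only the factor $\phi$ remains. On the relevant range, $v\phi'(v)/\phi(v)\ge d_1/2$. This has two consequences.

First, for $A\geq3$ and given $u$, the variable $s$ stochastically dominates $\mathrm{Beta}(d_1/2+2,A-2)$. Hence, for all $A\ge2$,
$$\mathbb E[1/s]\le\frac{d_1/2+A-1}{d_1/2+1}\le3 .$$

Second, given $s$, the log-density of $u$ has derivative at least $\lambda=d_1\gamma/3$. So $u$ stochastically dominates the law on $[-1,1]$ with density proportional to $e^{\lambda u}$. The distribution function of that law is convex on $[-1,1]$ and equals $1/(1+e^\lambda)$ at $0$. Thus $\Pr(u\le b\mid s)\le1/(1+e^\lambda)+b$ for all $b\ge0$.

Taking $b=2\xi/s$ gives
$$F_1(\tfrac12+\xi)=\nu\{y\le2\xi\}\le\frac1{1+e^\lambda}+6\xi. \tag{12}$$
By symmetry, the same bound holds for $F_2$ in $M_-$.

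**Success Identifies the Instance.** For (a), take $\lambda=40\varepsilon$. The right side of (12) is at most $\frac12-\lambda/5+6\varepsilon<\frac12-\varepsilon$.

A policy at the median of $y$ gives both agents rank $\frac12$. So success for max-quantile or $\frac12$-approval requires $F_i(V_i+\xi)\ge\frac12-\varepsilon$ for both agents. Singleton coalitions impose the same requirement on the core. A successful output therefore has $y>0$ in $M_+$ and $y<0$ in $M_-$. For a mixture, read $y$ as its mean.

For (b), take $\lambda=\ln(1/\alpha)$ and $\xi=0$. The right side of (12) is less than $\alpha$, and the same conclusion follows. In both cases $\gamma=3\lambda/d_1\le\frac12$.

**Information.** The instances differ only in the first transition. Each episode contributes divergence at most
$$\frac{(2\eta\gamma)^2}{(\eta/2)(0.7)}\le12\eta\gamma^2 .$$
The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-12N\eta\gamma^2}$, that is,
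$$N\ge\frac{d_1^2\ln(1/(4\delta))}{108\,\eta\lambda^2}.$$
Substituting the two values of $\lambda$ proves the theorem. ∎

**Value Slack Is Necessary.** Take $A=2$ and one agent, who is rewarded for entering the active region. In $M_+$, every output with $y\le0$ has rank at most $\frac12$, while rank $1$ is attainable. The reverse holds in $M_-$. For $\varepsilon<\frac12$, an output that is $(\varepsilon,0)$-optimal for max-quantile therefore identifies the instance. This takes $\Omega(1/(\eta\gamma^2))$ episodes, and $\gamma$ can be arbitrarily small.

## D Proof of Theorem 5

Choose $L$ as in Algorithm 1 with accuracy $1/(8T)$, and run steps 2–4 once. Then repeat steps 5–6 with the same caps and with accuracies $\varepsilon=2^{-j}$, for $j=2,\dots,\lceil\log_2T\rceil+2$. Call the outputs $\hat\nu_j$. For $j\ge3$, collect the samples by playing the mixture $\hat\nu_{j-1}$. Play the last output in any remaining episodes.

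The analysis in Appendix B.4 does not depend on how the required samples are collected. With high probability, each $\hat\nu_j$ therefore satisfies both parts of Theorem 2 at accuracy $2^{-j}$.

In particular, $\mathrm{TV}(\hat\nu_j,\nu)\le\frac18$. By Cauchy–Schwarz and (G3), for every pair,
$$\mathbb E_{\hat\nu_j}q^\pi(x,a)\ge\mu(x,a)-\int q^\pi(x,a)\,d(\nu-\hat\nu_j)_+\ge\mu(x,a)-\sqrt{2\mu(x,a)^2/8}=\mu(x,a)/2 .$$
So the cost bound (4) still applies. For $C$ large enough, the total failure probability is at most $\delta$.

There is thus an $M=\tilde O(S^2A^2/\eta)$ such that everything up to $\hat\nu_2$ takes at most $M$ episodes, and stage $j\ge3$ takes at most $4^jM$. Each episode of stage $j$ contributes at most $2^{1-j}$ to the regret. Hence
$$\mathrm{Reg}(T)\le\min\{M,T\}+\sum_{j\ge3}2^{1-j}\min\{4^jM,T\}+1=O(\sqrt{MT}).\qquad∎$$
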